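\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}
\mainmatter

\title{On the convergence of joint debiasing algorithms: isotropic total-variation and block penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the convergence of joint debiasing algorithms}
\institute{}
\maketitle

\begin{abstract}
Sparse regularization shrinks the intensities it restores. Deledalle, Papadakis and Salmon correct this by running a second primal-dual sequence next to the biased one. They prove convergence for the $\ell_1$ analysis, under a rank condition and with a threshold that depends on the unknown solution. The extension to block penalties, used for isotropic total-variation, was later left open. We prove that the iterates approach the set of debiased solutions for every observation, all operators, all block sizes and a general class of convex penalties, with a threshold independent of the data. Counterexamples show that our conditions on the threshold are optimal in the scale of powers, and that the iterates may be unbounded when the debiased solution is not unique.
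\end{abstract}

\section{Introduction}

Total-variation and related regularizers locate the edges of an image well, but they lose contrast. The usual remedy is to fit the data a second time while keeping the structure of the first solution. That structure has to be read from an iterative solver, and so it is only known approximately.

Deledalle, Papadakis and Salmon \cite{DPS15} compute both solutions at once. A second primal-dual sequence uses, at each step, the support detected by the first one with a threshold $\beta$. Their main result \cite[Theorem~2]{DPS15} is that, for the $\ell_1$ analysis, this sequence converges to the debiased solution if $0<\beta<\sigma\alpha$. Here $\sigma$ is a step size and $\alpha$ is the smallest non-zero jump of the unknown solution. The observation operator is assumed injective on the model subspace. Isotropic total-variation and structured sparsity are not covered.

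The algorithm was extended to the $\ell_{12}$ analysis, with blocks of size $b$, in \cite{CLEAR}. It was then extended in \cite{DPSV19,DPSV21} to block penalties that also preserve the directions of the jumps, among them hard constraints in the spirit of \cite{BBRS}. Support identification is established in \cite[Proposition~2]{DPSV21}, again for $0<\beta<\sigma\alpha$. Convergence for $b\geq2$ is explicitly left open in \cite[Section~4.2]{DPSV19} and \cite[Section~3.1]{DPSV21}. The difficulty is that the estimated directions never become constant.

The standard tools do not settle this question. Perturbation results such as \cite{LFP16} require summable errors, and the errors on the directions need not be summable. Linear rates for the biased sequence rely on non-degeneracy or strict complementarity \cite{LFP18,DLY}. Results on differentiated algorithms, which are relevant to the penalty of \cite{CLEAR}, assume a contraction \cite{BPV} or non-degeneracy \cite{MO}. Moreover, the debiased solution can be a discontinuous function of the directions (Remark~\ref{rem:disc}).

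We answer the question in Theorem~\ref{thm:main}, without any rank, uniqueness or non-degeneracy assumption. The result holds for every observation and for a class of penalties containing all six of \cite{DPSV21}. It allows the fixed thresholds of \cite{DPS15}, and also thresholds that require no knowledge of $\alpha$. For five of the penalties considered, it gives a rate. Vanishing thresholds are a classical device for identifying active sets \cite{FFK}, see also \cite{XTY}. Theorem~\ref{thm:sharp} shows that our limits on their decay cannot be improved by any power of the iteration number $k$.

The proof balances two estimates. The debiased iterates grow at most like $\sqrt k$, and the error on the directions is always $o(1/\sqrt k)$. The perturbation felt by the algorithm is their product, which tends to zero. The second estimate is the main step. It comes from an $o(1/k)$ bound on the increments of the biased sequence, where the general theory gives $o(1/\sqrt k)$ \cite{DY}.

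\section{Background}

Let $f\in\RR^P$ be an observation, and let $\Phi:\RR^N\to\RR^P$ and $\Gamma:\RR^N\to Y=(\RR^b)^L$ be arbitrary linear operators. An element $\xi\in Y$ has blocks $\xi_i\in\RR^b$, and $\supp\xi=\{i:\xi_i\neq0\}$. We write $\iota_A$ for the $0/{+\infty}$ indicator of a set $A$, $\Pi_A$ for the projection onto it and $\ri A$ for its relative interior. Given a proper lower semicontinuous (lsc) convex function $g$ on $Y$, consider
\begin{equation}\label{eq:pb}
 \min_{u\in\RR^N}\ \tfrac12\norm{\Phi u-f}^2+g(\Gamma u)
\end{equation}
and its set of primal-dual solutions
\[
 F_g=\{(u,z):\ \Phi^t(\Phi u-f)+\Gamma^tz=0,\ z\in\partial g(\Gamma u)\}~.
\]
We use the following standard facts \cite{Roc}. All minimizers have the same image by $\Phi$. If $F_g\neq\emptyset$, it is the product of the set of minimizers and a closed convex set of dual solutions. Finally, $F_g\neq\emptyset$ if a minimizer exists and the range of $\Gamma$ meets $\ri\dom g$.

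The $\ell_{12}$ analysis is the case $g(\xi)=\lambda\sum_i\norm{\xi_i}$ with $\lambda>0$. We denote its set of minimizers by $\Ss$ and write $F$ for $F_g$. Both are non-empty, since the objective is invariant along $\Ker\Phi\cap\Ker\Gamma$ and coercive on the orthogonal complement. Let $B=\{z:\max_i\norm{z_i}\leq\lambda\}$. Then $z\in\partial g(p)$ means that $p$ is normal to $B$ at $z$, i.e.,
\begin{equation}\label{eq:normal}
 z\in B\quad\text{and}\quad p_i=\norm{p_i}\,z_i/\lambda\quad\text{for all }i~.
\end{equation}

\begin{example}
For $b=1$ this is the $\ell_1$ analysis, which includes the Lasso and anisotropic total-variation.
\end{example}

\begin{example}
If $(\Gamma u)_i$ is the discrete gradient at pixel $i$, this is isotropic total-variation. If $\Gamma$ extracts groups of coordinates, possibly overlapping, this is the group Lasso.
\end{example}

\section{Definitions of debiasing}

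Fix $(u^\star,z^\star)\in F$, and let $p^\star=\Gamma u^\star$ and $\Ii=\supp p^\star$. For $i\in\Ii$, let $n_i=p_i^\star/\norm{p_i^\star}=z_i^\star/\lambda$. As in \cite{DPSV21}, a debiased solution keeps the support $\Ii$ and is penalized for leaving the directions $n_i$.

\begin{definition}
A block penalty $\phi:\RR^b\times(\RR^b\setminus\{0\})\to[0,+\infty]$ is \emph{admissible} if, for every $q\neq0$:
\begin{description}
\item[(A1)] $\phi(\cdot,q)$ is convex and lsc, and vanishes on $\RR_+q$;
\item[(A2)] $\phi(Q\xi,Qq)=\phi(\xi,q)$ for all $\xi$ and all orthogonal matrices $Q$;
\item[(A3)] the domain and the zero set of $\phi(\cdot,tq)$ do not depend on $t>0$, and $t\mapsto\prox_{\sigma\phi(\cdot,tq)^*}(y)$ is continuous for all $y$ and all $\sigma>0$.
\end{description}
\end{definition}

\begin{definition}
For $q\in Y$ and $J\subseteq\supp q$, let
\[
 \omega_{J,q}(\xi)=\sum_{i\in J}\phi(\xi_i,q_i)+\sum_{i\notin J}\iota_{\{0\}}(\xi_i)~,\qquad \omega=\omega_{\Ii,p^\star}~.
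\]
A \emph{debiasing} of $u^\star$ is a minimizer of \eqref{eq:pb} for $g=\omega$. We denote the set of debiasings by $\tilde\Ss$, and write $\tilde F=F_\omega$.
\end{definition}

\paragraph{Examples.}
The choice $\phi=0$ gives least squares on the subspace $\mathcal M=\{u:\supp\Gamma u\subseteq\Ii\}$. If the columns of $U$ form a basis of $\mathcal M$ and $\Phi U$ has full column rank, the unique solution is $U(\Phi U)^+f$, the debiasing of \cite{DPS15}. The six penalties of \cite{DPSV21} are
\[
\begin{array}{ll}
 \phi_{\rm HO}=\iota_{\RR q}(\xi),&\phi_{\rm HD}=\iota_{\RR_+q}(\xi),\\[3pt]
 \phi_{\rm QO}=\frac{\lambda}{2\norm q}\dist(\xi,\RR q)^2,\qquad&\phi_{\rm QD}=\frac{\lambda}{2\norm q}\dist(\xi,\RR_+q)^2,\\[3pt]
 \phi_{\rm SO}=\lambda\dist(\xi,\RR q),&\phi_{\rm SD}=\lambda(\norm\xi-\dotp\xi q/\norm q),
\end{array}
\]
and QO corresponds to \cite{CLEAR}. All of them are admissible. Only QO and QD depend on $\norm q$, and for these two
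\begin{equation}\label{eq:proxQ}
 \prox_{\sigma\phi(\cdot,q)^*}=\frac{\lambda}{\lambda+\sigma\norm q}\,\Pi_{\Lambda}~,
\end{equation}
where $\Lambda$ is the polar cone of $\RR q$ or of $\RR_+q$ respectively.
\medskip

The set $\tilde F$ is often unbounded. The next proposition shows that this can only happen along the subspace $H=H_1\times H_2$, where
\begin{align*}
 H_1&=\{h:\ \Phi h=0,\ \omega(t\Gamma h)=0\text{ for all }t\in\RR\}~,\\
 H_2&=\{\zeta:\ \Gamma^t\zeta=0,\ \zeta\perp\dom\omega\}~.
\end{align*}
As in \cite[Theorem~3.2]{BBRS}, existence comes from the optimality condition of the biased problem.

\begin{proposition}\label{prop:structure}
For every admissible penalty, $\tilde F=K+H$ for some non-empty compact set $K$. In particular, a debiasing exists.
\end{proposition}

\begin{proof}
Recall from \cite[Section~8]{Roc} that a proper lsc convex function that is bounded above on a half-line is non-increasing along all parallel half-lines. In particular $\omega$ is invariant along $\Gamma H_1$, and $\tilde F+H=\tilde F$.

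Let $h$ be a recession direction of the debiasing objective, which is finite at $0$. Then $\Phi h=0$ and $\omega(t\Gamma h)=0$ for $t\geq0$. So $(\Gamma h)_i=0$ for $i\notin\Ii$. For $i\in\Ii$, the block $(\Gamma h)_i$ lies in the convex cone $Z_i=\{\xi:\phi(t\xi,p_i^\star)=0\text{ for all }t\geq0\}$. Write $(\Gamma h)_i=t_in_i+m_i$ with $m_i\perp n_i$. By (A2), $Z_i$ contains $t_in_i-m_i$, hence also $t_in_i$. Moreover
\[
 \lambda\sum_{i\in\Ii}t_i=\dotp{z^\star}{\Gamma h}=\dotp{f-\Phi u^\star}{\Phi h}=0~.
\]
Either all $t_i$ vanish, or some $t_j$ is negative. In the second case $\phi(\cdot,p_j^\star)$ vanishes on $\RR n_j$, so by (A2) and (A3) every $Z_i$ contains $\RR n_i$. In both cases
\[
 -(\Gamma h)_i=(t_in_i-m_i)-2t_in_i\in Z_i~,
\]
so $h\in H_1$. The objective is thus invariant along $H_1$ and has no non-zero recession direction in $H_1^\perp$. Hence $\tilde\Ss\cap H_1^\perp$ is non-empty and compact.

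Next, the convex set $A_i=\dom\phi(\cdot,p_i^\star)$ is symmetric about the axis $\RR n_i$, so $\ri A_i$ contains a point of this axis. Since $0$ and $2p_i^\star$ belong to $A_i$, the line segment principle gives $p_i^\star\in\ri A_i$. Therefore $\Gamma u^\star\in\ri\dom\omega$, and dual solutions exist.

Let $\zeta$ be a recession direction of the set of dual solutions, and let $\tilde u\in\tilde\Ss$. Then $\Gamma^t\zeta=0$, and the subgradient inequality gives, for all $\xi\in\dom\omega$,
\[
 \dotp\zeta\xi\leq\dotp\zeta{\Gamma\tilde u}=0=\dotp\zeta{\Gamma u^\star}~.
\]
A linear form that is maximal at a relative interior point of a convex set is constant on that set, so $\zeta\in H_2$. The dual solutions in $H_2^\perp$ therefore form a compact set.
\qed
\end{proof}

\section{Debiasing the $\ell_{12}$ analysis minimization}

\subsection{Primal-dual algorithm}

Fix $\sigma,\tau>0$ with $\sigma\tau\norm\Gamma^2<1$. One step of the algorithm of \cite{CP} for problem \eqref{eq:pb} maps $x=(u,z)$ to $T_gx=x^+=(u^+,z^+)$, where
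\begin{equation}\label{eq:step}
\left\{\begin{array}{l}
 u^+=(\Id+\tau\Phi^t\Phi)^{-1}\big(u+\tau(\Phi^tf-\Gamma^tz)\big),\\[2pt]
 y^+=z+\sigma\Gamma(2u^+-u),\\[2pt]
 z^+=\prox_{\sigma g^*}(y^+),\qquad p^+=(y^+-z^+)/\sigma .
\end{array}\right.
\end{equation}
This is the iteration used in \cite{DPS15}, with the dual index shifted by one. We take the extrapolation parameter $\theta=1$, which is the case covered by the convergence theorem of \cite{CP} invoked there. The pair $(z^+,p^+)$ is characterized by $y^+=z^++\sigma p^+$ and $z^+\in\partial g(p^+)$.

\paragraph{Proximal form.}
Following \cite{HY}, we rewrite \eqref{eq:step} as
\begin{equation}\label{eq:pp}
 M(x-x^+)=\begin{pmatrix}\Phi^t(\Phi u^+-f)+\Gamma^tz^+\\ p^+-\Gamma u^+\end{pmatrix},
 \qquad M=\begin{pmatrix}\Id/\tau&-\Gamma^t\\-\Gamma&\Id/\sigma\end{pmatrix}.
\end{equation}
The matrix $M$ is positive definite. We write $\dotp\cdot\cdot_M$ and $\norm\cdot_M$ for its inner product and norm, and $d_A$ for the distance to a set $A$ in this norm. By \eqref{eq:pp} and the monotonicity of $\partial g$, the map $T=T_g$ is firmly nonexpansive:
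\begin{equation}\label{eq:firm}
 \norm{Tx-Tx'}_M^2+\norm{(x-Tx)-(x'-Tx')}_M^2\leq\norm{x-x'}_M^2~.
\end{equation}
Its set of fixed points is $F_g$. If $F_g\neq\emptyset$, every orbit converges to a point of $F_g$, and
\begin{equation}\label{eq:dist}
 d_{F_g}(Tx)^2+\norm{x-Tx}_M^2\leq d_{F_g}(x)^2~.
\end{equation}

\paragraph{Error bounds.}
We use two classical results, both for $F_g\neq\emptyset$. If $T$ is semialgebraic, the \L{}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} gives, on each closed ball, constants $C,\delta>0$ such that
\begin{equation}\label{eq:loj}
 d_{F_g}(x)\leq C\norm{x-Tx}_M^\delta~.
\end{equation}
If $T$ is piecewise affine with finitely many polyhedral pieces, \eqref{eq:loj} holds with $\delta=1$ at all points where $\norm{x-Tx}_M$ is small enough \cite[Proposition~1]{Rob}. By \eqref{eq:dist}, there are then $\kappa\in(0,1)$ and $\varepsilon_0>0$ such that
\begin{equation}\label{eq:rob}
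 d_{F_g}(Tx)\leq\kappa\,d_{F_g}(x)\quad\text{whenever}\quad d_{F_g}(x)\leq\varepsilon_0~.
\end{equation}

\paragraph{The biased sequence.}
From now on, $x^k=(u^k,z^k)$, $y^k$ and $p^k$ are generated by \eqref{eq:step} for the $\ell_{12}$ analysis, from an arbitrary $x^0$. In particular $z^k=\Pi_B(y^k)$. The solution to be debiased is the limit $x^\star=(u^\star,z^\star)$. Write $\Delta x^k=x^k-x^{k-1}$, and similarly for other sequences, and let
\[
 e_k=\norm{x^k-x^\star}_M~,\qquad \bar e_k=e_{\lfloor k/3\rfloor}~,\qquad r_k=\norm{\Delta x^k}_M~.
\]
By \eqref{eq:firm}, these sequences are non-increasing and $r_{k+1}\leq e_k$. They all tend to $0$. The letter $C$ denotes constants that may depend on the problem, the parameters and the initial points, but not on $k$. Equation \eqref{eq:pp} gives
\begin{equation}\label{eq:res}
 \norm{p^k-\Gamma u^k}+\norm{\Phi^t(\Phi u^k-f)+\Gamma^tz^k}\leq Cr_k~.
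\end{equation}

\subsection{Debiasing algorithm}

Given thresholds $\beta_k\geq0$ and an arbitrary $\tilde x^0$, the joint algorithm computes $\tilde x^k=(\tilde u^k,\tilde z^k)$ by
\begin{equation}\label{eq:joint}
 \Ii_k=\{i:\norm{y_i^k}>\lambda+\beta_k\}~,\qquad
 \omega_k=\omega_{\Ii_k,p^k}~,\qquad
 \tilde x^k=T_{\omega_k}\tilde x^{k-1}~.
\end{equation}
Note that $i\in\Ii_k$ if and only if $\sigma\norm{p_i^k}>\beta_k$. For a constant threshold, this is the algorithm of \cite[Section~3.1]{DPSV21}. If moreover $b=1$ and $\phi=0$, it is the algorithm of \cite{DPS15}.

\begin{theorem}\label{thm:main}
Let $\phi$ be admissible and let $\alpha=\min_{i\in\Ii}\norm{p_i^\star}$, with $\alpha=+\infty$ if $\Ii=\emptyset$. Assume that $\limsup\beta_k<\sigma\alpha$ and that one of the following holds:
\begin{description}
\item[(T1)] $k^\varepsilon\beta_k\to+\infty$ for every $\varepsilon>0$;
\item[(T2)] $\liminf\sqrt k\,\beta_k>0$, and either $b=1$ or $\Ss\subseteq\mathcal M$.
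\end{description}
Then:
\begin{description}
\item[(i)] $\Ii_k=\Ii$ for all large $k$.
\item[(ii)] $d_{\tilde F}(\tilde x^k)\to0$. Hence $\dist(\tilde u^k,\tilde\Ss)\to0$, and $\Phi\tilde u^k$ converges to the common value of $\Phi$ on $\tilde\Ss$. If the debiasing is unique, for instance if $\Phi$ is injective on $\mathcal M$, then $\tilde u^k$ converges to it.
\item[(iii)] If $\phi$ is $0$, HO, HD, QO or QD, there are $\kappa\in(0,1)$ and $\delta>0$ such that
\[
 d_{\tilde F}(\tilde x^k)\leq C\big(\kappa^k+e_{\lfloor k/6\rfloor}\big)=O(k^{-\delta})~.
\]
If in addition $\phi=0$ or $b=1$, then $\tilde u^k$ converges to a debiasing at a geometric rate, whether or not the debiasing is unique.
\end{description}
\end{theorem}

A constant threshold in $(0,\sigma\alpha)$ satisfies (T1). So the theorem contains \cite[Theorem~2]{DPS15} and applies to the unmodified algorithm of \cite{DPSV21}. For any $\beta>0$, the choice $\beta_k=\beta/\log(k+1)$ is valid for all problems. The choice $\beta_k=\beta/\sqrt k$ is valid whenever $b=1$ or the biased solution is unique, and in particular for denoising.

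The proof uses three lemmas. The first one concerns only the biased sequence. Its Step~1 is a standard error bound argument for group norms, see \cite{ZS}, and the use of \eqref{eq:loj} in Step~5 follows \cite{BLT}.

\begin{lemma}\label{lem:rate}
For $k\geq3$,
\begin{equation}\label{eq:rate}
 r_k\leq\frac{C\bar e_k}{k}~,\qquad
 \dist(u^k,\Ss)+\sum_{i\in\Ii}\norm{z_i^k-z_i^\star}\leq\frac{C\bar e_k}{\sqrt k}~.
\end{equation}
Moreover $e_k=O(k^{-\delta})$ for some $\delta>0$, so that $\sum_kr_k<\infty$. If $b=1$, then $e_k$ decays geometrically.
\end{lemma}

\begin{proof}
\emph{Step 1: distance to the solution set.} For $k\geq1$, equation \eqref{eq:pp} gives
\[
 D_k:=\dotp{x^{k-1}-x^k}{x^k-x^\star}_M=\norm{\Phi(u^k-u^\star)}^2+\dotp{p^k-p^\star}{z^k-z^\star}~.
\]
The first expression shows that
\begin{equation}\label{eq:D}
 D_k\leq r_ke_k\qquad\text{and}\qquad 2D_k+r_k^2=e_{k-1}^2-e_k^2~.
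\end{equation}
If $(p,z)$ satisfies \eqref{eq:normal} and $z'\in B$, then $\dotp{p_i}{z_i-z_i'}\geq\norm{p_i}\norm{z_i-z_i'}^2/(2\lambda)$. Applying this to $(p^k,z^k)$ and to $(p^\star,z^\star)$ yields
\begin{equation}\label{eq:Dlow}
 D_k\geq\norm{\Phi(u^k-u^\star)}^2+\frac1{2\lambda}\sum_i\big(\norm{p_i^k}+\norm{p_i^\star}\big)\norm{z_i^k-z_i^\star}^2~.
\end{equation}
Let $N_i=\RR_+z_i^\star$ if $\norm{z_i^\star}=\lambda$, and $N_i=\{0\}$ otherwise. Then
\[
 \dist(p_i^k,N_i)\leq C\norm{p_i^k}\norm{z_i^k-z_i^\star}~.
\]
In the first case this follows from \eqref{eq:normal}. In the second, $p_i^k\neq0$ forces $\norm{z_i^k-z_i^\star}\geq\lambda-\norm{z_i^\star}>0$. Since $p^k$ is bounded, we get $\dist(p_i^k,N_i)^2\leq CD_k$.

As $u\in\Ss$ if and only if $(u,z^\star)\in F$, the set $\Ss$ is the polyhedron
\[
 \{u:\ \Phi u=\Phi u^\star,\ (\Gamma u)_i\in N_i\text{ for all }i\}~.
\]
By Hoffman's bound \cite{Hof}, the distance to a non-empty polyhedron is at most a constant times the violation of its linear constraints. With \eqref{eq:res} and \eqref{eq:D}, this gives
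\begin{equation}\label{eq:growth}
 \dist(u^k,\Ss)^2\leq C(D_k+r_k^2)~,\qquad \sum_{j>k}\dist(u^j,\Ss)^2\leq Ce_k^2~.
\end{equation}

\emph{Step 2: primal increments.} We show that, for $k\geq1$,
\begin{equation}\label{eq:primal}
 \sum_{j>k}\norm{\Delta u^j}^2\leq Cr_ke_k~.
\end{equation}
Let $V$ be the linear span of $\Ss-u^\star$, and let $w^j=\Pi_{V^\perp}(u^j-u^\star)$. Then $\norm{w^j}\leq\dist(u^j,\Ss)$. Applying \eqref{eq:firm} to $x^j$ and $x^{j-1}$ and summing gives $\sum_{j\geq k}\norm{\Delta x^{j+1}-\Delta x^j}_M^2\leq r_k^2$. Summation by parts, the Cauchy--Schwarz inequality and \eqref{eq:growth} now yield
\[
 \sum_{j>k}\norm{\Delta w^j}^2=-\dotp{w^k}{\Delta w^{k+1}}-\sum_{j>k}\dotp{w^j}{\Delta w^{j+1}-\Delta w^j}\leq Cr_ke_k~.
\]

For the component in $V$, take $h\in\Ss-u^\star$. Then $\Phi h=0$ and $x^\star+(h,0)\in F$. The sequences $\norm{x^j-x^\star}_M^2$ and $\norm{x^j-x^\star-(h,0)}_M^2$ are non-increasing, and each decreases by at most $Ce_k$ after index $k$. Their difference is $2\dotp{x^j}{(h,0)}_M$ plus a constant. Hence
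\[
 \sum_{j>k}|\dotp{\Delta x^j}{(h,0)}_M|\leq Ce_k~.
\]
By \eqref{eq:pp} and \eqref{eq:step},
\[
 \dotp{\Delta x^j}{(h,0)}_M=-\dotp h{\Gamma^tz^j}=\dotp h{\Delta u^{j+1}}/\tau~.
\]
Let $h$ run over a basis of $V$ contained in $\Ss-u^\star$, and bound the first increment using $r_{k+1}\leq e_k$. We obtain $\sum_{j>k}\norm{\Pi_V\Delta u^j}\leq Ce_k$. Each term is at most $Cr_k$, so \eqref{eq:primal} follows.

\emph{Step 3: dual increments.} Let $\Ll(u,z)=\frac12\norm{\Phi u-f}^2+\dotp{\Gamma u}z$ and $j\geq2$. We have $\nabla_u\Ll(u^j,z^{j-1})=-\Delta u^j/\tau$, and $\Ll$ is quadratic. Therefore
\[
 \Ll(x^j)-\Ll(x^{j-1})=\dotp{\Gamma u^j}{\Delta z^j}-\tfrac1\tau\norm{\Delta u^j}^2-\tfrac12\norm{\Phi\Delta u^j}^2~.
\]
The vector $p^j=\Gamma u^j+\Gamma\Delta u^j-\Delta z^j/\sigma$ is normal to $B$ at $z^j$, and $z^{j-1}\in B$. So $\dotp{p^j}{\Delta z^j}\geq0$, and Young's inequality gives
\[
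 \Ll(x^j)-\Ll(x^{j-1})\geq\tfrac1{2\sigma}\norm{\Delta z^j}^2-C\norm{\Delta u^j}^2~.
\]
We sum this over $j>k$. Since $u^\star$ minimizes $\Ll(\cdot,z^\star)$, the sum of the left-hand sides is
\[
 \Ll(x^\star)-\Ll(x^k)\leq\dotp{\Gamma u^k}{z^\star-z^k}\leq\dotp{\Gamma u^k-p^k}{z^\star-z^k}\leq Cr_ke_k~,
\]
where we used normality and \eqref{eq:res}. Together with \eqref{eq:primal}, this proves
\[
 R_k:=\sum_{j>k}r_j^2\leq Cr_ke_k\qquad(k\geq1)~.
\]

\emph{Step 4: proof of \eqref{eq:rate}.} Since $r_{j+1}\leq e_j$, there is a constant $C_1$ with $R_j=r_{j+1}^2+R_{j+1}\leq C_1r_{j+1}e_j$. If $R_{2k}>0$, then for $k\leq j<2k$,
\[
 \frac1{R_{j+1}}-\frac1{R_j}\geq\frac{r_{j+1}^2}{R_j^2}\geq\frac1{C_1^2e_k^2}~.
\]
In all cases, therefore, $kr_{3k}^2\leq R_{2k}\leq C_1^2e_k^2/k$. As $r_k$ is non-increasing, this is the first bound in \eqref{eq:rate}. By \eqref{eq:D} it implies $D_k+r_k^2\leq C\bar e_k^2/k$. The second bound then follows from \eqref{eq:Dlow} and \eqref{eq:growth}.

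\emph{Step 5: decay of $e_k$.} For every $x\in F$ we have $\norm{x^\star-x}_M\leq\norm{x^k-x}_M$. Hence $e_k\leq2d_F(x^k)$. The map $\Pi_B$ is semialgebraic, so \eqref{eq:loj} gives $e_k\leq Cr_{k+1}^\delta=O(k^{-\delta})$. If $b=1$, then $\Pi_B$ is piecewise affine and \eqref{eq:rob} gives geometric decay.
\qed
\end{proof}

The second lemma bounds the debiased sequence, however the penalties vary.

\begin{lemma}\label{lem:sqrt}
Let $g_k\geq0$ be lsc convex functions with $g_k(0)=0$, and let $\tilde x^k=T_{g_k}\tilde x^{k-1}$. Then $\norm{\tilde x^k}_M^2\leq\norm{\tilde x^0}_M^2+k\norm f^2/2$.
\end{lemma}

\begin{proof}
In a step $x^+=T_{g_k}x$, the subgradient inequality gives $\dotp{p^+}{z^+}\geq g_k(p^+)\geq0$. By \eqref{eq:pp},
\[
 \dotp{x-x^+}{x^+}_M=\dotp{\Phi u^+-f}{\Phi u^+}+\dotp{p^+}{z^+}\geq-\norm f^2/4~.
\]
We conclude with $\norm x_M^2\geq\norm{x^+}_M^2+2\dotp{x-x^+}{x^+}_M$.
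\qed
\end{proof}

The third lemma is a stability statement of a familiar kind; see \cite{LMT} for related results on non-summable errors. We say that a map $T$ \emph{commutes with} a subspace $H$ if $T(x+\eta)=Tx+\eta$ for all $x$ and all $\eta\in H$.

\begin{lemma}\label{lem:stab}
Let $T$ satisfy \eqref{eq:firm}, with set of fixed points $A=K+H$, where $K$ is non-empty and compact and $H$ is a subspace. Let $T_k$ be nonexpansive for $\norm\cdot_M$, with $T_k\to T$ pointwise. Assume that all these maps commute with $H$. If $\norm{\tilde x^k-T_k\tilde x^{k-1}}_M\to0$, then $d_A(\tilde x^k)\to0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. The set $A_\varepsilon=\{x:d_A(x)\leq\varepsilon\}$ is the sum of a compact set and $H$. The maps $T_k-T$ and $d_A\circ T$ are invariant along $H$. So $T_k\to T$ uniformly on $A_\varepsilon$, by equicontinuity, and $d_A\circ T$ attains its maximum $\varepsilon'$ on $A_\varepsilon$. By \eqref{eq:dist}, $\varepsilon'<\varepsilon$.

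Choose $x'\in A_\varepsilon$ with $\norm{\tilde x^{k-1}-x'}_M=\max(d_A(\tilde x^{k-1})-\varepsilon,0)$. For all large $k$,
\begin{align*}
 d_A(\tilde x^k)&\leq\norm{\tilde x^k-T_k\tilde x^{k-1}}_M+\norm{\tilde x^{k-1}-x'}_M+\norm{T_kx'-Tx'}_M+\varepsilon'\\
 &\leq\max\big(d_A(\tilde x^{k-1}),\varepsilon\big)-(\varepsilon-\varepsilon')/2~.
\end{align*}
Thus the sequence eventually enters $A_\varepsilon$ and stays there.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(i) If $i\in\Ii$, then $\sigma\norm{p_i^k}\to\sigma\norm{p_i^\star}>\limsup\beta_k$. So $i\in\Ii_k$ for large $k$.

If $i\notin\Ii$, then \eqref{eq:res} gives $\norm{p_i^k}\leq C(e_k+r_k)$. By Lemma~\ref{lem:rate}, this is $O(k^{-\delta})$, and it decays geometrically if $b=1$. If $\Ss\subseteq\mathcal M$, we also have
\[
 \norm{p_i^k}\leq C(\dist(u^k,\Ss)+r_k)=o(1/\sqrt k)~.
\]
Under (T1) or (T2), it follows that $\norm{p_i^k}=o(\beta_k)$. So $i\notin\Ii_k$ for large $k$.

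(ii) Take $k$ so large that $\Ii_k=\Ii$. We treat separately the errors on the directions and on the amplitudes. Let $\omega_k'=\omega_{\Ii,q^k}$, where $q_i^k=\norm{p_i^k}n_i$ for $i\in\Ii$.

For $i\in\Ii$, the direction of $p_i^k$ is $z_i^k/\lambda$. Let $Q_k$ be the block diagonal orthogonal map that sends $n_i$ to $z_i^k/\lambda$ by a plane rotation (a sign if $b=1$) for $i\in\Ii$, and is the identity on the other blocks. By Lemma~\ref{lem:rate}, $\norm{Q_k-\Id}\leq C\bar e_k/\sqrt k$. By (A2), $\omega_k=\omega_k'\circ Q_k^t$, and so
\[
 \prox_{\sigma\omega_k^*}=Q_k\circ\prox_{\sigma(\omega_k')^*}\circ\,Q_k^t~.
\]
These proximal maps are nonexpansive and fix $0$. Their values at a point $y$ therefore differ by at most $2\norm{Q_k-\Id}\norm y$. In step $k$ of \eqref{eq:joint}, the argument $y$ is a fixed affine function of $\tilde x^{k-1}$. Lemma~\ref{lem:sqrt} thus gives $\norm y\leq C\sqrt k$, and
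\begin{equation}\label{eq:key}
 \norm{\tilde x^k-T_{\omega_k'}\tilde x^{k-1}}_M\leq C\bar e_k\longrightarrow0~.
\end{equation}

By (A3), $T_{\omega_k'}\to T_\omega$ pointwise, and $\omega_k'$ has the same domain and zero set as $\omega$. Let $g$ be $\omega$ or $\omega_k'$, and let $(h,\zeta)\in H$. Then $g$ is invariant along $\Gamma h$, and $\zeta\perp\dom g$. So $z^+\in\partial g(p^+)$ implies $z^++\zeta\in\partial g(p^++\Gamma h)$. In \eqref{eq:step}, adding $(h,\zeta)$ to $x$ adds $h$ to $u^+$ and $\zeta+\sigma\Gamma h$ to $y^+$. It therefore adds $\zeta$ to $z^+$, i.e., $T_g$ commutes with $H$. Proposition~\ref{prop:structure}, Lemma~\ref{lem:stab} and \eqref{eq:key} now give $d_{\tilde F}(\tilde x^k)\to0$.

(iii) By (ii) and Proposition~\ref{prop:structure}, $\tilde x^k$ stays within a bounded distance of $H$. The map $T_{\omega_k'}-T_\omega$ is invariant along $H$. It vanishes for the penalties $0$, HO and HD. For QO and QD, \eqref{eq:proxQ} shows that its norm on bounded sets is at most $C\norm{p^k-p^\star}\leq C\bar e_k$. With \eqref{eq:key}, we get for large $k$
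\[
 \eta_k:=\norm{\tilde x^k-T_\omega\tilde x^{k-1}}_M\leq C\bar e_k~.
\]
For these five penalties $T_\omega$ is piecewise affine. By (ii) and \eqref{eq:rob}, for large $k$,
\[
 d_{\tilde F}(\tilde x^k)\leq\kappa\,d_{\tilde F}(\tilde x^{k-1})+\eta_k~.
\]
Iterating from index $\lfloor k/2\rfloor$ gives the stated bound, with $\sqrt\kappa$ in place of $\kappa$.

If $\phi=0$, then $\eta_k=0$ for large $k$. If $b=1$, then $\eta_k$ decays geometrically. In both cases $d_{\tilde F}(\tilde x^k)$ decays geometrically. By \eqref{eq:dist}, $\norm{\Delta\tilde x^k}_M\leq\eta_k+d_{\tilde F}(\tilde x^{k-1})$. So $\tilde x^k$ converges to a point of $\tilde F$ at a geometric rate.
\qed
\end{proof}

\section{Debiasing other regularizers}

When $\Phi$ is injective, the argument extends to an arbitrary norm $g$ on $Y$. In this section, $x^k$ and $p^k$ are generated by $T_g$, and $p^\star=\Gamma u^\star$ for the unique minimizer $u^\star$ of \eqref{eq:pb}. The structure to be preserved is a subspace $W\subseteq Y$, estimated along the iterations by subspaces $W_k$.

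\begin{proposition}\label{prop:other}
Let $g$ be a norm and let $\Phi$ be injective. Then $\norm{p^k-p^\star}=o(1/\sqrt k)$. If $\norm{\Pi_{W_k}-\Pi_W}=O(\norm{p^k-p^\star})$ and $\tilde x^k=T_{\iota_{W_k}}\tilde x^{k-1}$, then $\tilde u^k$ converges to the minimizer of $\norm{\Phi u-f}$ subject to $\Gamma u\in W$.
\end{proposition}

\begin{proof}
The bounds \eqref{eq:growth} hold because $D_k\geq\norm{\Phi(u^k-u^\star)}^2$. Steps~2--4 of Lemma~\ref{lem:rate}, with $B$ the dual unit ball, then give $r_k=o(1/k)$ and $\norm{u^k-u^\star}=o(1/\sqrt k)$. The first claim follows from \eqref{eq:res}.

Since $\prox_{\sigma\iota_W^*}=\Id-\Pi_W$, Lemma~\ref{lem:sqrt} gives $\tilde x^k-T_{\iota_W}\tilde x^{k-1}\to0$. The map $T_{\iota_W}$ is affine. Its fixed points form a non-empty affine space, and it commutes with the direction of that space. Lemma~\ref{lem:stab} applies with $T_k=T=T_{\iota_W}$.
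\qed
\end{proof}

\paragraph{The nuclear norm example.}
Let the blocks be matrices, and let $g$ be $\lambda$ times the sum of their nuclear norms. Let $W$ be the tangent space at $p^\star$ to the manifold of elements with the same blockwise ranks. Fix $\beta>0$, discard the singular values of $p^k$ below $\beta/\sqrt k$, and let $W_k$ be the corresponding tangent space at the resulting point $\hat p^k$. By Weyl's inequality, $\hat p^k$ has the ranks of $p^\star$ for large $k$. The Eckart--Young theorem then gives $\norm{\hat p^k-p^\star}\leq2\norm{p^k-p^\star}$. The tangent projector is smooth on the manifold, so Proposition~\ref{prop:other} applies.

\section{Counterexamples and sharpness}

A positive threshold is needed even for $b=1$. Take $N=1$, $\Phi=\Gamma=f=\lambda=\sigma=1$, $\tau=1/2$ and $x^0=0$. Then $x^2=(1/3,1)$, and for $k\geq2$ we have $u^{k+1}=2u^k/3$ and $y^{k+1}=1+u^k/3>1$. With $\beta_k=0$ and $\phi=0$, this gives $\tilde u^k\to1$, whereas $\tilde\Ss=\{0\}$.

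The next theorem shows that the exponent $1/2$ in (T2) is optimal, that no power of $k$ can replace (T1), and that (ii) cannot be strengthened to convergence of $\tilde u^k$ in general. The examples use non-zero initial points $x^0$.

\begin{theorem}\label{thm:sharp}
Let $b=2$. In each of the following cases there are a problem, step sizes and a point $x^0$ for which the statement holds for every $\tilde x^0$.
\begin{description}
\item[(a)] Given $\gamma>1/2$: $\Phi=\Id$, and $\dist(\tilde u^k,\tilde\Ss)\not\to0$ for $\phi=0$ and all thresholds $\beta_k=O(k^{-\gamma})$.
\item[(b)] Given $\gamma>0$: $\dist(\tilde u^k,\tilde\Ss)\not\to0$ for $\phi=0$ and all thresholds $\beta_k=O(k^{-\gamma})$.
\item[(c)] For QO and HO, $\norm{\tilde u^k}\to\infty$ for all thresholds allowed by Theorem~\ref{thm:main}.
\end{description}
\end{theorem}

We take $\lambda=1$ and write $z_i=(a_i,c_i)$ and $\mu_i^k=\norm{p_i^k}$, so that $p_i^k=\mu_i^kz_i^k$. The symbol $\simeq$ denotes equality up to $O(r_k)$, an error that is summable by Lemma~\ref{lem:rate}. Thus \eqref{eq:res} reads
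\[
 p^k\simeq\Gamma u^k~,\qquad\Gamma^tz^k\simeq\Phi^t(f-\Phi u^k)~.
\]
Slow convergence is produced by a chain of tangencies, as in Sturm's examples for error bounds \cite{Sturm}.

\begin{lemma}\label{lem:chain}
Let $d\geq1$ and $s=2-2^{1-d}$. Suppose that $(\Gamma u)_i=(u_i,u_{i+1})$ for $1\leq i<d$, that $(\Gamma u)_d=(u_d,0)$, and that $c_d^0\neq0$. If $z_i^k\to(1,0)$ for $1\leq i\leq d$, then $\sum_k\mu_d^k=\infty$. If moreover
\[
 1-a_i^k\simeq u_i^k+c_{i-1}^k\quad(1\leq i\leq d)
\]
for a sequence $c_0^k=O(\mu_1^k+r_k)$, then $\sum_k(\mu_1^k)^s=\infty$.
\end{lemma}

\begin{proof}
The second coordinate of $y_d^k=z_d^k+\sigma p_d^k$ gives $c_d^{k-1}=(1+\sigma\mu_d^k)c_d^k$. As $c_d^0\neq0$ and $c_d^k\to0$, the first claim follows.

Let $m=\mu_1^k+r_k$, which is bounded, and omit the index $k$. For $i<d$ we have $\mu_{i+1}a_{i+1}\simeq u_{i+1}\simeq\mu_ic_i$. So all the $\mu_i$ and $u_i$, $1\leq i\leq d$, are $O(m)$. Next, $c_i^2\leq2(1-a_i)\leq Cm+2|c_{i-1}|$, and induction gives $c_i=O(m^{2^{-i}})$. For large $k$ we obtain
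\[
 \mu_d\leq C(\mu_1|c_1\cdots c_{d-1}|+r_k)\leq C(m^s+r_k)~.
\]
Since $s\geq1$ and $\sum_kr_k<\infty$, the second claim follows from the first.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}]
(a) Choose $d$ with $\gamma s>1$. On $\RR^d$, take $\Phi=\Id$, $f=(1,\dots,1)$, the $d$ blocks of Lemma~\ref{lem:chain}, and $c_d^0\neq0$. Here $(\Gamma^tz)_i=a_i+c_{i-1}$ with $c_0=0$. By induction on $i$, the only $z\in B$ with $\Gamma^tz=f$ has all its blocks equal to $(1,0)$. This point is thus $z^\star$, and $u^\star=0$ and $\tilde\Ss=\{0\}$.

Lemma~\ref{lem:chain} gives $\sum_k(\mu_1^k)^s=\infty$, whereas $\sum_k\beta_k^s<\infty$. So $1\in\Ii_k$ infinitely often. For such $k$ we have $\tilde z_1^k=0$, and hence $(1+\tau)\tilde u_1^{k+1}=\tilde u_1^k+\tau$. This rules out $\tilde u^k\to0$.

(b) Choose $d$ with $(1+\gamma)s>2$, and $\tau\leq1/2$. The unknown is $(u_0,\dots,u_d,v_1,v_2,v_3)$. To the blocks of Lemma~\ref{lem:chain} we add $(u_0,u_1)$ with index $0$, $(v_1,v_2)$ with index $d+1$, and $(v_3,0)$ with index $d+2$. Let
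\[
 \Phi(u,v)=(u_1,\dots,u_d,\ u_0+v_1,\ v_2,\ v_3-v_2)~,\qquad f=(1,\dots,1,\ 2,\ 1,\ 2)~.
\]

Consider first an auxiliary iteration in which $z_{d+1}$ is frozen at $(1,0)$. This is \eqref{eq:step} with the norm of block $d+1$ replaced by its first coordinate. A fixed point is given by $u_0=v_3=1$, all other primal coordinates $0$, and all dual blocks $(1,0)$. Start from this point, but with a small $c_d^0\neq0$. By \eqref{eq:firm}, the orbit converges to a nearby fixed point, at which $u_0>0$. Since $\Gamma^tz$ is the same at all fixed points, induction as in (a) shows that $z_i^k\to(1,0)$ for $0\leq i\leq d$. The variables $v_2$, $v_3$ and $z_{d+2}$ stay constant.

With $\nu^k=u_0^k+v_1^k-1$, the updates give
\[
 \Delta v_1^{k+1}=-\tau\nu^{k+1}~,\qquad(1+2\tau)\nu^{k+1}=\nu^k+\tau(1-a_0^k)~,\qquad\nu^0=0~.
\]
So $\nu^k\geq0$. Let $v_1^\infty=\lim v_1^k$. Summing these relations gives
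\[
 v_1^k-v_1^\infty=\tau\sum_{j>k}\nu^j=\frac{\nu^k}2+\frac\tau2\sum_{j\geq k}(1-a_0^j)~.
\]
Now subtract $v_1^\infty$ from every $v_1^k$ and from the entry of $f$ associated with $u_0+v_1$. The result is an auxiliary orbit for the new $f$. It satisfies $v_1^k\to0$ and
\begin{equation}\label{eq:tail}
 2v_1^k-v_1^{k-1}=v_1^k-\tau\nu^k\geq\frac\tau2\sum_{j\geq k}(1-a_0^j)\geq\frac\tau4\sum_{j\geq k}(c_0^j)^2~.
\end{equation}
In particular, $y_{d+1}^k=(1+\sigma(2v_1^k-v_1^{k-1}),0)$ projects onto $(1,0)$. This orbit is therefore an orbit of the true biased algorithm for the new $f$. Moreover $d+1\notin\Ii$, and the left-hand side of \eqref{eq:tail} equals $\mu_{d+1}^k$.

We have $\mu_0^kc_0^k\simeq u_1^k\simeq\mu_1^ka_1^k$, and $\mu_0^k$ has a positive limit. So Lemma~\ref{lem:chain} applies and yields $\sum_k|c_0^k|^s=\infty$. Suppose that $d+1\notin\Ii_k$ for all large $k$. Then \eqref{eq:tail} and H\"older's inequality give
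\[
 \sum_{k\leq j<2k}|c_0^j|^s=O\big(k^{1-(1+\gamma)s/2}\big)~.
\]
Summing over the powers of two gives a contradiction. Hence $d+1\in\Ii_k$, and so $\tilde c_{d+1}^k=0$, infinitely often.

On the other hand, $(v_2,v_3)=(0,2)$ on $\tilde\Ss$, and
\[
 \Delta\tilde v_2^{k+1}/\tau=\tilde v_3^{k+1}-2\tilde v_2^{k+1}-1-\tilde c_{d+1}^k~.
\]
If the distance to $\tilde\Ss$ tended to $0$, we would get $\tilde c_{d+1}^k\to1$, which is impossible.

(c) On $\RR^4$, take
\[
 \Phi u=(u_1-u_4,\ u_2+u_3+u_4),\quad f=(1,3),\quad\Gamma u=\big((u_1,0),(u_2,u_4),(u_3,0)\big).
\]
With $\rho=f-\Phi u$, the equation $\Gamma^tz=\Phi^t\rho$ reads
\begin{equation}\label{eq:kktc}
 (a_1,a_2,a_3,c_2)=(\rho_1,\rho_2,\rho_2,\rho_2-\rho_1)~.
\end{equation}
The point $u=(0,1,1,0)$, with all dual blocks $(1,0)$, belongs to $F$. It follows that this dual solution is unique and that $\Ss=\{(0,t,2-t,0):0\leq t\leq2\}$. Start from this point, but with a small $c_1^0\neq0$. Then $u^\star=(0,t,2-t,0)$ with $0<t<2$, and $\Ii=\{2,3\}$.

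Lemma~\ref{lem:chain} with $d=1$ gives $\sum_k\mu_1^k=\infty$. As $c_3^k=0$ for all $k$, we have $z_3^k=(1,0)$ for large $k$. The iterates satisfy \eqref{eq:kktc} up to $O(r_k)$, so $c_2^k\simeq1-\rho_1^k=u_1^k-u_4^k\simeq\mu_1^ka_1^k-\mu_2^kc_2^k$. Hence
\begin{equation}\label{eq:c2}
 c_2^k\simeq\Big(\frac1{1+t}+o(1)\Big)\mu_1^k~.
\end{equation}

The debiasing problem imposes $u_1=0$. It adds the penalty $u_4^2/(2t)$ for QO, or the constraint $u_4=0$ for HO. Its optimal residual is $(\chi,0)$, with $\chi=1/(1+t)$ or $\chi=1$ respectively. By \eqref{eq:kktc} and Theorem~\ref{thm:main}(ii), $\tilde c_2^k\to-\chi$.

For large $k$ and $i\in\{2,3\}$, the function $\phi(\cdot,p_i^k)$ is invariant along $z_i^k$, so $\tilde z_i^k\perp z_i^k$. Thus $\tilde a_3^k=0$ and $\tilde a_2^k=-\tilde c_2^kc_2^k/a_2^k$. Since $(0,1,-1,0)\in\Ker\Phi$, we obtain
\[
 \Delta\tilde u_2^{k+1}-\Delta\tilde u_3^{k+1}=-\tau(\tilde a_2^k-\tilde a_3^k)\simeq-\Big(\frac{\tau\chi}{1+t}+o(1)\Big)\mu_1^k~.
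\]
Therefore $\tilde u_2^k-\tilde u_3^k\to-\infty$.
\qed
\end{proof}

\begin{remark}\label{rem:disc}
In example (c), \eqref{eq:c2} shows that the errors on the directions are not summable. In particular $c_2^k\neq0$ infinitely often. For such large $k$, problem \eqref{eq:pb} with the HO penalty $\omega_k$ allows $u_4=-1$ and fits $f=(1,3)$ exactly. The true debiased prediction is $(0,3)$. So stopping the biased solver at step $k$ and then refitting exactly does not give the right limit as $k\to\infty$. The joint algorithm does give it, by Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}

The joint debiasing algorithm approaches the set of debiased solutions for every $\ell_{12}$ analysis problem and every admissible block penalty, with thresholds that can be fixed before seeing the data. This covers isotropic total-variation and group sparsity. The conditions on the thresholds are optimal in the scale of powers, and the iterates need not stay bounded when the debiasing is not unique.

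Our constants and the exponent $\delta$ depend on the problem, so we obtain no explicit bound on the identification time. We also leave open whether the whole sequence converges for HD, QD and SD when $b\geq2$ and the debiasing is not unique.

\end{document}
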